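# RANDOMISED BAGS AND THE EXACT MINIMAX RISK OF MODEL EVALUATION FROM AGGREGATE LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curator splits $N$ instances into $m$ equal bags and releases the number of positive labels in each. How accurately can such a release evaluate fixed models? Existing bag-design theory treats one model and one fixed partition, and leaves a worst-case error of order $1/m$ in the area under the ROC curve (AUC). We determine the minimax risk over all randomised and adaptive designs and all estimators. For $d$ models and a fixed number $m\ge d+1$ of bags, the risk for the rank sums that determine AUC is $(D_m+o(1))/4N$. Here $D_m$ is the least variance of an unbiased rounding of the joint score ranks to $m$ equally likely values. A non-adaptive design with a linear estimator attains this constant, whereas $d$ bags admit no uniformly consistent estimator. For one model with distinct scores, the minimax AUC error has order $1/(m\sqrt{N\pi(1-\pi)})$ at every prevalence $\pi$, bag count and bag size. For many models, the worst-case risk has order $\min\{1/m,\,1/(N(m^{2/d}-1))\}$ once $m\ge2d^2$, while deterministic designs need exponentially many bags in $d$ to reach a small constant error.

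## 1 INTRODUCTION

A platform that withholds individual outcomes may still report how many positive labels fall in each of a few groups, called *bags*. A model owner who receives these counts wants to know how well one or several fixed models rank the instances. The platform chooses the bags, so the attainable accuracy is a question of design.

Anonymous (2027) posed this design problem for AUC. That paper measures a partition by the range of AUC values compatible with its release. For distinct scores and an integer mean count per bag, it proves that grouping adjacent ranks is minimax, with range $1/m$. Training-oriented curation selects the same partition (Javanmard et al., 2024; Agarwal et al., 2025). The paper leaves open releases that serve several models, and notes that its refinement for repeated feature states often fails on realised counts.

We ask what the best possible evaluation from $m$ realised counts is. The curator may randomise and may choose each bag after seeing the earlier counts. The evaluator may use any estimator. The labels are arbitrary but are fixed before the bags are drawn.

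The answer is a different kind of design. Attach a value to each bag, and send every instance to a random bag whose expected value equals the instance's rank. We call the result *martingale bags*. Training-oriented curation imposes the reverse condition, namely that a bag's value is the mean of its members. We prove that martingale bags are asymptotically minimax, with the exact constant, for any fixed number of models.

Unbiased rounding is a familiar device, and the main work lies in showing that nothing improves on it. A competing strategy may be biased, may correlate all assignments, may adapt, and may exploit the discreteness of the counts. We handle these possibilities together through a bound on the posterior variance that holds for each transcript separately.

The gain is a factor of order $\sqrt N$. The click-log setting of Anonymous (2027) has $N=2^{20}$, $m=4096$ and $\pi=0.0325$. Adjacent-rank bags leave a range of $2.4\times10^{-4}$ there, so their worst-case error is at least $1.2\times10^{-4}$. Our bound for the same budget is a root mean squared error of $4.5\times10^{-6}$ for every label vector of that prevalence.

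We make three contributions.

- We find the exact asymptotic minimax risk for $d$ models and show that $d+1$ bags are necessary and sufficient for consistency (Theorem 3).
- For one model, we give an explicit design that is optimal up to an absolute constant for all parameters, and we find the exact risk uniformly in the bag count (Theorem 4).
- For many models, we give finite-sample rates and an exponential separation from deterministic designs (Theorem 5).

## 2 Related Work

**Bag design and label proportions.** Curation methods group similar instances to improve training (Chen et al., 2023; Javanmard et al., 2024; Agarwal et al., 2025). Uniformly random bags support unbiased loss estimation (Busa-Fekete et al., 2023), with variance per bag that need not grow with bag size (Busa-Fekete et al., 2025; Applebaum et al., 2026). Our $O(1/m)$ bound in Theorem 5 is a finite-pool form of that fact. Oliveira & Saporito (2026) obtain minimax rates for estimating coverage from given bags with common class-conditional distributions. Here the bags are chosen and the labels follow no model.

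**AUC from coarsened data.** Cormode & Markov (2023) bound the AUC error of score histograms, and Xu & Tan (2026) sharpen such bounds under a limit on within-bin information. The closest work is Anonymous (2027), from which we take the design problem and the affine form of AUC. These analyses concern a fixed partition. Aronow & Lopatto (2026) solve a randomised minimax problem for unbiased estimation of a total, in which sampled outcomes are seen individually.

**Unbiased quantisation.** Our constant $D_m$ is an equal-weight version of the dual quantisation error of Pagès & Wilbertz (2012). Jourdain & Pagès (2020) relate ordinary and dual quantisation to the two directions of the convex order. Unbiased rounding is also standard in distributed mean estimation (Suresh et al., 2017). Gandikota et al. (2021) round to the vertices of a polytope and prove a variance–size trade-off for unbiased quantisers. We do not assume unbiasedness in our lower bounds.

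**Proof techniques.** Our rounding is a variant of pivotal sampling (Deville & Tillé, 1998) and dependent rounding (Gandhi et al., 2006). The lower bounds draw on the van Trees method (Gill & Levit, 1995), its use under communication constraints (Barnes et al., 2020), and Gaussian lower bounds for randomised approximation (Heinrich, 1992).

## 3 Problem Formulation

**3.1 Pool and Evaluation Target.** A pool has $N=mn$ rows, with $m,n\ge2$, and $d$ fixed scorers. Row $i$ has an unknown label $y_i\in\{0,1\}$ and a known *rank contrast* $G_i\in[-1,1]^d$. The coordinate $G_{ik}$ is the fraction of rows that scorer $k$ places below row $i$ minus the fraction it places above. Thus $\sum_iG_i=0$. Put

$$\pi=\frac1N\sum_iy_i,\qquad T=\frac1N\sum_iy_iG_i .$$

For $0<\pi<1$, the rank-sum identity (Anonymous, 2027, Proposition 1) reads

$$\mathrm{AUC}_k=\frac12+\frac{T_k}{2\pi(1-\pi)}.\tag{1}$$

Every release reveals $\pi$, so the task is to estimate $T$.

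**3.2 Strategies and Minimax Risk.** A *design* chooses disjoint bags $B_1,\dots,B_m$ of size $n$ and observes the counts $b_j=\sum_{i\in B_j}y_i$. Bag $B_j$ may depend on the earlier counts and on a random seed independent of $y$. We write $j(i)$ for the bag of row $i$ and $\tau=(B_j,b_j)_{j\le m}$ for the *transcript*. A *strategy* is a design together with an estimator based on $\tau$ and the seed. Taking infima over strategies, define

$$R=\inf\max_y\mathbb E\|\widehat T-T\|^2,\qquad R^{\max}=\inf\max_y\max_k\mathbb E(\widehat T_k-T_k)^2 .$$

For one scorer, $R_\pi$ denotes the minimax mean squared AUC error over label vectors of prevalence $\pi$. Norms are Euclidean unless marked, and $c,C$ denote positive absolute constants.

## 4 Martingale Bags and the Exact Risk

We first turn unbiased roundings into designs. We then give a lower bound for all strategies and show that the two meet.

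**4.1 Designs from Unbiased Roundings.** For a law $\mu$ on $[-1,1]^d$, let

$$D_m(\mu)=\inf\big\{\mathbb E\|v_J-X\|^2:\ X\sim\mu,\ J\text{ uniform on }\{1,\dots,m\},\ \mathbb E[v_J\mid X]=X\big\}.\tag{2}$$

The infimum is over $v_1,\dots,v_m\in\mathbb R^d$ and couplings of $X$ with $J$. A coupling prescribes the probability of sending each row to each bag, and the matching estimator is

$$\widehat T=\frac1N\sum_jv_jb_j.\tag{3}$$

Independent assignments would violate the capacities. The following lemma restores them without bias and with little extra variance.

**Lemma 1 (Balanced rounding).** *Let $P$ be a nonnegative $L\times q$ matrix with unit row sums and integer column sums. Let $v_1,\dots,v_q\in\mathbb R^d$ have diameter $\Delta$, and put $x_i=\sum_jP_{ij}v_j$ and $\sigma_i^2=\sum_jP_{ij}\|v_j-x_i\|^2$. There is a random map $j(\cdot)$ with marginals $P$ that sends exactly $\sum_iP_{ij}$ rows to each $j$ and satisfies*

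$$\mathbb E\Big\|\sum_iw_i(v_{j(i)}-x_i)\Big\|^2\le\sum_i\sigma_i^2+q^4\Delta^2\sqrt L\qquad\text{for all }w\in[-1,1]^L .$$

*If $q=2$, the left side is also at most $2\sum_iw_i^2\sigma_i^2$.*

**4.2 A Lower Bound for Every Strategy.** Independent fair labels penalise only the variation of $G_i$ within bags. A harder prior also perturbs the response rate slightly in each small region of rank space. It penalises any design whose bag values are locally biased.

**Proposition 2 (Local shifts).** *Divide the rows into strata, with row $i$ in stratum $a(i)$. Let $s>0$ satisfy $\eta:=1/n+s^2/4+8s\sqrt{2\log(2n)}<1$. There exist a balanced partition, values $v_j\in\mathbb R^d$, and weights $\kappa_j\in[0,1]$ with $m^{-1}\sum_j(1-\kappa_j)\le\sqrt\eta$, such that all shifts $t_a\in\mathbb R^d$ satisfy*

$$\sum_i\Big(\kappa_{j(i)}\|G_i+t_{a(i)}-v_{j(i)}\|^2-\|t_{a(i)}\|^2\Big)-\frac4{s^2}\sum_a\|t_a\|^2\le\frac{4N^2R}{1-\sqrt\eta}.\tag{4}$$

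When the weights are close to one, the left side is nearly affine in the shifts. It can stay bounded only if the bag values are nearly unbiased in each stratum. The error $\eta$ does not depend on $m$.

**4.3 Optimality and the Consistency Threshold.** Call a sequence of pools *regular with limit $\mu$* if three conditions hold:

- the empirical law $\mu_N$ of the $G_i$ converges weakly to $\mu$;
- the convex hull $\mathcal K$ of the support of $\mu$ has nonempty interior;
- $\max_i\operatorname{dist}(G_i,\mathcal K)\to0$.

By the Glivenko–Cantelli theorem, this holds almost surely for i.i.d. score vectors with continuous marginals whose copula is not supported on a hyperplane.

**Theorem 3 (Exact minimax risk).** *Fix $m$ and $d$, and let $n\to\infty$ along regular pools with limit $\mu$.*

*(a) If $m\ge d+1$, then $4NR\to D_m(\mu)<\infty$. The limit is attained by non-adaptive designs with the unbiased estimator (3).*

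*(b) If $m\le d$, then $\liminf R>0$.*

Appendices A.1 to A.4 prove the results of this section. They use only that the $G_i$ are bounded and centred. After centring, the theorem therefore also covers accuracy, the Brier score and other bounded per-row losses.

The prior behind the lower bound gives equal response probabilities to rows with equal scores. The limit is thus unchanged if labels are drawn from probabilities shared by repeated feature states. In this regime, that assumption brings no first-order gain for estimating $T$ from realised counts.

## 5 One Scorer

Suppose now that $d=1$ and the scores are distinct. Index the rows by rank, so that $G_i=(2i-N-1)/N$. The limit law $\mathsf U$ is uniform on $[-1,1]$.

**5.1 An Explicit Design.** Let $z_j=(j-1)n+(n+1)/2$ be the mean rank of the $j$th adjacent-rank bag. For $m\ge5$, use the nodes

$$z_3-\Delta,\quad z_3,\ z_4,\ \dots,\ z_{m-2},\quad z_{m-2}+\Delta,\qquad\text{where }\Delta=\frac1n\sum_{i<z_3}(z_3-i).$$

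For $m\le4$, use the two nodes $1$ and $1+N(N-1)/(2n\lfloor m/2\rfloor)$.

Round each rank without bias to the two nodes around it, applying Lemma 1 independently in each gap. Every node then receives a multiple of $n$ rows, which we split into bags. Estimate $\sum_iiy_i$ by weighting each count with its node, and substitute into (1).

**5.2 Optimality for Every Budget.**

**Theorem 4 (Minimax AUC error).** *Consider one scorer with distinct scores.*

*(a) For all $m,n\ge2$ and all $\pi\in\{1/N,\dots,1-1/N\}$,*

$$\frac1{16\,m^2N\pi(1-\pi)}\le R_\pi\le\frac{11}{m^2N\pi(1-\pi)} .$$

*The design of Section 5.1 is unbiased and meets the upper bound for all $\pi$ at once.*

*(b) As $n\to\infty$, $4NR/D_m(\mathsf U)\to1$ uniformly in $m\ge2$. If $m$ and $n$ both tend to infinity, then $R\sim1/(6m^2N)$, and the same design attains this constant.*

The proof is in Appendix A.5. When $n\pi$ is an integer, every fixed partition admits two label vectors with the same counts whose AUCs differ by at least $1/m$ (Anonymous, 2027, Theorems 2 and 4). Randomisation therefore divides the minimax squared error by a factor of order $N\pi(1-\pi)$. At fixed prevalence, two random bags are as accurate as order $\sqrt N$ fixed ones. Each realised bag spans at most $5n$ ranks, so the range of compatible AUC values remains $O(1/m)$.

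Part (b) gives $D_m(\mathsf U)\sim2/(3m^2)$. This is twice the least within-bag variance, $1/(3m^2)$, which is the training-oriented objective applied to rank contrasts.

## 6 Many Scorers

We now let the number of scorers vary freely. Let $R^*$ be the largest value of $R^{\max}$ over pools with given $m,n,d$, allowing tied scores. Put

$$\Phi=\min\Big\{\frac1m,\ \frac1{N(m^{2/d}-1)}\Big\}.$$

**Theorem 5 (Evaluating many models from one release).** *Let $m,n,d\ge2$.*

*(a) Always $c\,\Phi\le R^*\le C/m$.*

*(b) If $m\ge4d$, then $R^*\le C\,\Phi\,\log m/\log(m/d)$. In particular, $R^*\asymp\Phi$ when $m\ge2d^2$.*

*(c) If $m\le d/4$, then $R^*\asymp1/m$.*

*(d) There is a pool on which every deterministic strategy, adaptive or not, has $|\widehat T_k-T_k|\ge c\,m^{-1/d}$ for some $y$ and $k$.*

Appendices A.6 and A.7 contain the proof. The second term of $\Phi$ has order $m^{-2/d}/N$ for $d\le\log m$ and order $d/(N\log m)$ beyond that. With $4d$ bags, every model is evaluated with squared error $O(d/N)$ on every pool. With $d/4$ bags, enlarging the bags does not improve the worst-case rate at all. A deterministic design needs $(c/\varepsilon)^d$ bags to guarantee error $\varepsilon$, however large they are.

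## 7 Conclusion

The optimal way to evaluate fixed models from bag counts is to round their ranks without bias to equally loaded bag values. The variance of that rounding gives the exact asymptotic minimax risk, and neither adaptivity nor nonlinear estimation reduces it.

The guarantees average over the draw of the partition and assume noiseless counts. The exact constants concern the worst case over all label vectors. At a prescribed prevalence we obtain the single-scorer risk only up to an absolute factor. Theorem 5 leaves a factor of at most $O(\log d)$ for $4d\le m<2d^2$, and it does not determine the finite-sample risk for $d/4<m<4d$.

## A Proofs

Our lower bounds for randomised strategies place a prior on $y$. Conditioning on the seed then lets us assume that the design is deterministic. For such a design, the label vectors producing a transcript $\tau$ are exactly those with $\sum_{i\in B_j}y_i=b_j$ for all $j$. If the prior is exchangeable, the posterior is uniform on this set, and so

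$$\operatorname{Var}\Big(\sum_ix_iy_i\,\Big|\,\tau\Big)=\sum_j\frac{b_j(n-b_j)}{n(n-1)}\sum_{i\in B_j}(x_i-\bar x_j)^2,\tag{5}$$

where $\bar x_j$ is the mean of $x$ on $B_j$. The labels in each newly chosen bag also have the same joint law as $y_1,\dots,y_n$. The coefficient in (5) therefore has expectation $\mathbb P(y_1=1,y_2=0)$.

### A.1 Proof of Lemma 1

We run a martingale of matrices that starts at $P$ and preserves the row and column sums. Say that two columns *share* a row if both of its entries there are positive. Choose columns $j\ne j'$ sharing the largest number $r$ of rows.

If $r\ge2$, let $\varepsilon$ be the least of these $2r$ entries. Draw an ordered pair $(i,i')$ of distinct shared rows uniformly. Move mass $\varepsilon$ from $j$ to $j'$ in row $i$, and from $j'$ to $j$ in row $i'$. The step has mean zero. Zero entries stay zero, and a new zero appears with probability at least $1/r$. Hence $r\le1$ is reached almost surely.

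At that point at most $\binom q2$ rows are fractional. Transportation polytopes with integer margins have integral vertices, so the current matrix is an average of $0$–$1$ matrices with the same margins. We draw one of them as the last step. If $q=2$, integrality of the column sums excludes $r=1$, and no last step is needed.

Let $\delta x_i$ be the increment of $\sum_jP_{ij}v_j$ in one step. In a pair step, conditionally on the past,

$$\mathbb E\Big\|\sum_iw_i\,\delta x_i\Big\|^2=\frac{2\varepsilon^2\|v_j-v_{j'}\|^2}{r-1}\sum_{i\text{ shared}}(w_i-\bar w)^2\le\frac r{r-1}\sum_iw_i^2\,\mathbb E\|\delta x_i\|^2,$$

where $\bar w$ is the mean over shared rows. In the last step, Cauchy–Schwarz gives the same bound with factor $\binom q2$. Martingale increments are orthogonal, and $\mathbb E\|\delta x_i\|^2$ sums over all steps to $\sigma_i^2$. This proves the claim for $q=2$.

In general, the factor is at most $1+L^{-1/2}$ until the first time that $r\le\sqrt L+1$. At that time at most $q^2\sqrt L$ rows are fractional, each with remaining variance at most $\Delta^2$. All later factors are at most $q^2/2$. The total is at most $(1+L^{-1/2})\sum_i\sigma_i^2+q^4\Delta^2\sqrt L/2$, and $\sum_i\sigma_i^2\le L\Delta^2$ completes the proof. ∎

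### A.2 Proof of Proposition 2

**Step 1: covariance inside a bag.** Take $n$ independent Bernoulli variables whose log-odds lie in an interval of length $\alpha$, and condition on their sum $b=nf$. We claim that for all $x\in\mathbb R^n$,

$$\operatorname{Var}(x^\top y\mid b)\ge e^{-4\alpha}f(1-f)\sum_i(x_i-\bar x)^2.\tag{6}$$

Assume $0<b<n$, since the claim is otherwise trivial. For $i\ne i'$, let $p_{00},p_{01},p_{10},p_{11}$ be the conditional law of $(y_i,y_{i'})$. Let $e_r$ be the elementary symmetric polynomials of the other $n-2$ odds. Newton's inequalities state that $e_r/\binom{n-2}r$ is log-concave in $r$ (Hardy et al., 1952). Hence

$$\frac{p_{11}p_{00}}{p_{10}p_{01}}=\frac{e_{b-2}e_b}{e_{b-1}^2}\le\frac{(b-1)(n-b-1)}{b(n-b)}=1-\frac{n-1}{b(n-b)} .$$

The probabilities $p_{10}$ sum to $b(n-b)$ over ordered pairs. Any ordered pair is mapped to any other by at most two transpositions, and each transposition changes the probability of a configuration by a factor of at most $e^\alpha$. Thus $p_{10},p_{01}\ge e^{-2\alpha}b(n-b)/(n(n-1))$, and

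$$-\operatorname{Cov}(y_i,y_{i'}\mid b)=p_{10}p_{01}-p_{11}p_{00}\ge\frac{e^{-4\alpha}f(1-f)}{n-1}.$$

The conditional covariance matrix has zero row sums. Therefore $\operatorname{Var}(x^\top y\mid b)=-\sum_{i<i'}\operatorname{Cov}(y_i,y_{i'}\mid b)(x_i-x_{i'})^2$, which gives (6).

**Step 2: variance given a transcript.** Draw $\theta_a\sim\mathcal N(0,s^2)$ independently for the strata. Given $\theta$, draw independent labels with log-odds $\theta_{a(i)}$ and means $\rho_i$. Among the finitely many deterministic designs, fix one with least Bayes risk. Then $\mathbb E\operatorname{tr}\operatorname{Cov}(T\mid\tau)\le R$.

Fix $\tau$, one column $x$ of $G$, and scalar shifts $t_a$. Put $h_i=t_{a(i)}$ and $\Sigma(\theta)=\operatorname{Cov}(y\mid\theta,\tau)$. The posterior density is

$$p(\theta\mid\tau)\propto e^{-\|\theta\|^2/2s^2}\prod_i(1+e^{\theta_{a(i)}})^{-1}\sum_{y\text{ producing }\tau}e^{\sum_iy_i\theta_{a(i)}} .$$

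Write $\partial$ for differentiation in direction $t$, and let $g(\theta)=\mathbb E[x^\top y\mid\theta,\tau]$ and $\psi=-\partial\log p(\theta\mid\tau)$. Direct differentiation gives

$$\partial g=x^\top\Sigma h,\qquad\partial\psi=\frac{\|t\|^2}{s^2}+\sum_i\rho_i(1-\rho_i)h_i^2-h^\top\Sigma h .$$

The posterior has Gaussian tails. Integration by parts under it yields $\mathbb E\psi=0$, $\mathbb E[g\psi]=\mathbb E\,\partial g$ and $\mathbb E\psi^2=\mathbb E\,\partial\psi$. Expanding $\operatorname{Var}(g-\psi)\ge0$ gives $\operatorname{Var}g\ge2\mathbb E\,\partial g-\mathbb E\,\partial\psi$. The law of total variance now gives

$$\operatorname{Var}(x^\top y\mid\tau)\ge\mathbb E\big[(x+h)^\top\Sigma(x+h)\mid\tau\big]-\frac{\|h\|^2}4-\frac{\|t\|^2}{s^2}.$$

Let $f_j=b_j/n$, let $\alpha_j$ be the range of $\theta_{a(i)}$ over $B_j$, and set

$$\kappa_j=\mathbb E\big[4f_j(1-f_j)e^{-4\alpha_j}\mid\tau\big].$$

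Given $\theta$ and $\tau$, the bags are independent, so (6) applies to each. Let $F(t,v)$ denote the left side of (4). Summing over the $d$ columns gives

$$4N^2\operatorname{tr}\operatorname{Cov}(T\mid\tau)\ge\min_vF(t,v)\qquad\text{for every }t .$$

The quadratic function $F$ is convex in $v$. It is strictly concave in $t$ because $\kappa_j\le1$. So $\max_tF(t,v)$ is a convex quadratic in $v$, and it is at least $F(0,v)\ge0$. Let $v^*$ minimise it, with maximiser $t^*$. Then $\nabla_vF(t^*,v^*)=0$, so $\min_vF(t^*,v)=F(t^*,v^*)$. Consequently

$$4N^2\operatorname{tr}\operatorname{Cov}(T\mid\tau)\ge\max_tF(t,v^*).\tag{7}$$

**Step 3: choosing the transcript.** We have $\mathbb E(1-\kappa_j)\le\mathbb E(2f_j-1)^2+4\mathbb E\alpha_j$. Given $\theta$ and the earlier bags and counts, the labels in $B_j$ are independent, with $|2\rho_i-1|\le|\theta_{a(i)}|/2$. Therefore $m^{-1}\sum_j\mathbb E(2f_j-1)^2\le1/n+s^2/4$.

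Put $A=m^{-1}\sum_j\max_{i\in B_j}|\theta_{a(i)}|$. For $\lambda>0$, Jensen's inequality gives

$$e^{\lambda\mathbb EA}\le\frac1m\sum_i\mathbb Ee^{\lambda|\theta_{a(i)}|}\le2ne^{\lambda^2s^2/2},$$

so $\mathbb EA\le s\sqrt{2\log(2n)}$. Since $m^{-1}\sum_j\alpha_j\le2A$, the mean of $m^{-1}\sum_j(1-\kappa_j)$ is at most $\eta$.

By Markov's inequality, the transcripts with $m^{-1}\sum_j(1-\kappa_j)\le\sqrt\eta$ have probability at least $1-\sqrt\eta$. One of them has $\operatorname{tr}\operatorname{Cov}(T\mid\tau)\le R/(1-\sqrt\eta)$. For that transcript, (7) implies (4). ∎

### A.3 Proof of Theorem 3(a)

**Finiteness.** The law $\mu$ has mean zero. Since $m\ge d+1$, there are $u_1,\dots,u_m\in\mathbb R^d$ with $\sum_ju_j=0$ and $\sum_ju_ju_j^\top=I$. For small $\lambda>0$, the choice $\mathbb P(J=j\mid X)=1/m+\lambda u_j^\top X$ and $v_j=u_j/\lambda$ is feasible in (2).

**Upper bound.** Take any feasible $(v,J)$ and $\varepsilon>0$. The convex hull $\mathcal H$ of the $v_j$ contains $\mathcal K$, and the mean $0$ lies in the interior of $\mathcal K$. We claim that for all large $N$, every convex $f:\mathbb R^d\to\mathbb R$ satisfies

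$$\int f\,d\mu_N\le A_f:=\frac1m\sum_jf((1+\varepsilon)v_j).\tag{8}$$

Both measures are centred, so after subtracting an affine function we may assume $f\ge0=f(0)$. Then $f\le mA_f$ on $(1+\varepsilon)\mathcal H$. Hence $f$ is $C'A_f$-Lipschitz on $(1+\varepsilon/2)\mathcal H$, with $C'$ independent of $f$. This set contains all $G_i$ for large $N$.

By convexity, $\int f\,d\mu\le m^{-1}\sum_jf(v_j)\le A_f/(1+\varepsilon)$. The integrals under $\mu_N$ and $\mu$ differ by at most $C'A_fW_1(\mu_N,\mu)$, and the Wasserstein distance $W_1$ tends to zero. This proves (8).

Strassen's theorem (1965) states that two integrable laws ordered as in (8) admit a martingale coupling. We obtain a row-stochastic $P$ with column sums $n$ and $\sum_jP_{ij}v'_j=G_i$, where $v'_j=(1+\varepsilon)v_j$. Draw the bags by Lemma 1 and use (3) with $v'$. This estimator is unbiased. Since $\sum_i(v'_{j(i)}-G_i)=0$ always,

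$$2N(\widehat T-T)=\sum_i(2y_i-1)(v'_{j(i)}-G_i).$$

Lemma 1 gives, uniformly in $y$,

$$4N\,\mathbb E\|\widehat T-T\|^2\le\frac{(1+\varepsilon)^2}m\sum_j\|v_j\|^2-\frac1N\sum_i\|G_i\|^2+O(N^{-1/2}).$$

As $N\to\infty$ and then $\varepsilon\to0$, the right side tends to $\mathbb E\|v_J-X\|^2$. Hence $\limsup4NR\le D_m(\mu)$.

**Lower bound.** Pass to a subsequence with $4NR\to\Lambda$. Apply Proposition 2 with $s=n^{-1/6}$, taking as strata the cells of a grid of side $1/\log N$. Then $\eta\to0$, and every $\kappa_j\to1$ because $m$ is fixed. Taking $t=0$ in (4) shows that the $v_j$ stay bounded.

Along a further subsequence, the $v_j$ converge and the empirical law of $(G_i,j(i))$ converges to that of a pair $(X,J)$. Here $X\sim\mu$ and $J$ is uniform.

Let $\varphi:[-1,1]^d\to\mathbb R^d$ be continuous, and let $t_a$ be its value at a point of cell $a$. The last term on the left of (4) is $O(n^{1/3}\log^dN)=o(N)$. Dividing by $N$ and passing to the limit gives

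$$\mathbb E\|X-v_J\|^2+2\,\mathbb E\big[\varphi(X)^\top(X-v_J)\big]\le\Lambda .$$

We can scale $\varphi$ by any real number, so the second term vanishes for all $\varphi$. Thus $\mathbb E[v_J\mid X]=X$, and $\Lambda\ge D_m(\mu)$. ∎

### A.4 Proof of Theorem 3(b)

**Lemma 6 (Fewer counts than parameters).** *Let $U$ be an $N\times K$ matrix whose rows have $\ell_1$ norm at most $1/4$, and suppose $r=K-m\ge1$. Let $\theta$ be uniform on $[-1,1]^K$. Given $\theta$, let the labels be independent with means $\frac12+(U\theta)_i$. Every design and estimator satisfy $\mathbb E\|\widehat\theta-\theta\|^2\ge rC^{-K/r}$.*

*Proof.* Let $S$ be a sum of $n$ independent Bernoulli variables with means in $[1/4,3/4]$. Tilt its law by $e^{\lambda S}$ with $\lambda=\pm n^{-1/2}$. The tilted means stay bounded away from $0$ and $1$, so Fourier inversion bounds each tilted point mass by $C/\sqrt n$. Hoeffding's lemma gives $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{1/8}$. Undoing the tilt,

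$$\mathbb P(S=b)\le Cn^{-1/2}e^{-|b-\mathbb ES|/\sqrt n}\le4C\,Q(b\mid\mathbb ES).$$

Here $Q(\cdot\mid u)$ is the law on $\mathbb Z$ proportional to $e^{-|b-u|/\sqrt n}$, whose normaliser is at most $4\sqrt n$.

Consider a second experiment in which $\theta\sim\mathcal N(0,I_K)$ and the count of a bag $B$ has law $Q(\cdot\mid n/2+\sum_{i\in B}(U\theta)_i)$. Extend the strategy arbitrarily to all integer counts. The original joint law of $(\theta,\tau)$ is at most $C_1^K$ times the new one, for an absolute $C_1$.

In the new experiment, the likelihood of each $\tau$ depends on $\theta$ only through $m$ linear forms. Given $\tau$, the projection of $\theta$ onto an $r$-dimensional subspace of their common kernel is therefore standard Gaussian. Bounding its density by the maximum shows that it lies in any given ball of radius $\varepsilon\sqrt r$ with probability at most $(e\varepsilon^2)^{r/2}$.

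In the original experiment we thus have $\mathbb P(\|\widehat\theta-\theta\|\le\varepsilon\sqrt r)\le C_1^K(e\varepsilon^2)^{r/2}$. Choosing $\varepsilon$ to make this equal to $1/2$ proves the lemma. ∎

Take $K=d+1>m$, and let $U$ have rows $(1,G_i^\top)/(4K)$. Given $\theta$, the vector $(\pi-\frac12,T)$ has variance $O(1/N)$ and mean $M_N\theta$, where $M_N=4KU^\top U/N$. Regularity makes $M_N$ converge to an invertible matrix.

Since $\pi$ is observed, a nearly minimax strategy yields the estimator $\widehat\theta=M_N^{-1}(\pi-\frac12,\widehat T)$, with risk $O(R+1/N)$. Lemma 6 bounds this risk away from zero. ∎

### A.5 Proof of Theorem 4

We work in rank units. An error $Z$ in $\sum_iiy_i$ causes errors $2Z/N^2$ in $T$ and $Z/(N^2\pi(1-\pi))$ in AUC.

**Feasibility of the design.** Let $m\ge5$ and $u=\lfloor n/2\rfloor$. Each gap $[z_j,z_{j+1})$ contains $n$ ranks. Their upward probabilities $(i-z_j)/n$ sum to $u$.

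Direct summation gives $\Delta=25n/8$ for even $n$ and $\Delta=(25n^2-1)/(8n)$ for odd $n$. The outer nodes therefore enclose all ranks. The two outer gaps contain $2n+u$ and $3n-u$ ranks. By the choice of $\Delta$ and symmetry, each sends exactly $n$ rows to its outer node.

Thus $z_3$ and $z_{m-2}$ receive $2n$ rows each, or $3n$ rows if they coincide. Every other node receives $n$.

For $m\le4$, the two nodes enclose all ranks and the upper one receives $n\lfloor m/2\rfloor$ rows. In every case, all gaps have length at most $4.5n$.

**Upper bounds.** Let $V_i$ be the node of row $i$, so that $Z=\sum_iy_i(V_i-i)$ has mean zero. In each gap $\sum_i(V_i-i)=0$, so we may replace $y_i$ by $y_i-\pi$ or by $y_i-\frac12$. The second bound of Lemma 1 and independence across gaps give

$$\mathbb EZ^2\le2\sum_i(y_i-\pi)^2\,\frac{(4.5n)^2}4\le11\,n^2N\pi(1-\pi).$$

This is the upper bound in (a).

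In an inner gap, $\sum_i\operatorname{Var}V_i=n^3/6+O(n)$. In an outer gap this sum is $O(n^3)$. The first bound of Lemma 1 gives $4\mathbb EZ^2\le Nn^2\{1/6+O(n^{-1/2}+m^{-1})\}$. Hence $R\le(1+o(1))/(6m^2N)$ as $m,n\to\infty$.

**Lower bound in (a).** Let $y$ be uniform among vectors of prevalence $\pi$, so that $\mathbb P(y_1=1,y_2=0)\ge\pi(1-\pi)$. Any $n$ distinct integers have squared deviations summing to at least $n(n^2-1)/12\ge n^3/16$. By (5), every strategy has $\mathbb EZ^2\ge n^2N\pi(1-\pi)/16$.

**Lower bound as $m,n\to\infty$.** Apply Proposition 2 with $s=n^{-1/6}$. Take strata of $\ell=\lceil\sqrt n\rceil$ consecutive ranks, the last possibly shorter. In rank units, (4) holds with $G_i$ replaced by $i$ and with right side $N^4R/(1-\sqrt\eta)$.

Fix an integer $M$. Cut $[0,N]$ at the values $v_j$ and at the multiples of $Mn$. This gives at most $m+1+m/M$ intervals, each of length at most $Mn$. For $x$ in such an interval $[x^-,x^+]$, put

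$$h(x)=\frac{x^-+x^+}2-x,\qquad f(x)=(x-x^-)(x^+-x)=\frac{(x^+-x^-)^2}4-h(x)^2 .$$

The function $f$ is $Mn$-Lipschitz on $[0,N]$. The point $x+h(x)$ is at distance at least $(x^+-x^-)/2$ from every $v_j$.

Choose $t_a=h(x_a)$, where $x_a$ is the first rank of stratum $a$. The summand of a row $i$ in that stratum is then at least

$$f(x_a)-Mn\ell-(1-\kappa_{j(i)})M^2n^2/4 .$$

Moreover, $4s^{-2}\sum_at_a^2=O(M^2Nn^2\cdot n^{-1/6})$. An interval of length $g$ contributes $g^3/6$ to $\int f$, so convexity gives

$$\frac{N^4R}{1-\sqrt\eta}\ge\int_0^Nf-o(Nn^2)\ge\frac{N^3}{6(m+1+m/M)^2}-o(Nn^2).$$

Letting $m,n\to\infty$ and then $M\to\infty$ proves $\liminf6m^2NR\ge1$.

**Uniformity.** We have shown that $6m^2NR\to1$ as $\min(m,n)\to\infty$. Letting $n\to\infty$ first and using Theorem 3 gives $D_m(\mathsf U)\sim2/(3m^2)$. Part (a), with $\pi$ near $1/2$, shows that every $D_m(\mathsf U)$ is positive.

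Any sequence with $n\to\infty$ has a subsequence on which $m$ is constant or tends to infinity. In both cases $4NR/D_m(\mathsf U)\to1$. ∎

### A.6 Upper Bounds in Theorem 5

**Uniformly random bags.** Let $x$ be a column of $G$ and let $w=y-\pi\mathbf 1$. For a uniformly random balanced partition, the observable quantity

$$Z=\sum_j(b_j-n\pi)\sum_{i\in B_j}x_i$$

equals $x^\top w+\sum_eA_eI_e$. Here $e=\{i,i'\}$ ranges over pairs, $A_e=x_iw_{i'}+x_{i'}w_i$, and $I_e$ indicates that the pair shares a bag.

Both $x$ and $w$ are centred, so $\sum_{e\ni i}A_e=-2x_iw_i$ and $\sum_eA_e=-x^\top w$. Thus $\mathbb EZ=(1-\frac{n-1}{N-1})x^\top w$, and the factor is at least $1/2$.

The covariance of $I_e$ and $I_{e'}$ depends only on $|e\cap e'|$ and has modulus at most $1/m$. The sum of $A_eA_{e'}$ over each of the three intersection types is $O(N^2)$:

- for equal pairs it is $\sum_eA_e^2$;
- for pairs with one common row it is $\sum_i(2x_iw_i)^2-2\sum_eA_e^2$;
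- for disjoint pairs it is $(x^\top w)^2$ minus the other two.

So $\operatorname{Var}Z=O(N^2/m)$, and rescaling $Z$ gives $R^*\le C/m$.

**Rounding within a group.** Consider $N'=m'n$ rows with $G_i=z+\varrho u_i$ and $u_i\in[-1,1]^d$. If they fill their own $m'$ bags, their label total is observed, and it remains to estimate $\sum_iy_iu_i$.

Fix $1\le r\le d$ and put $\beta=\lceil d/r\rceil$. Pad each $u_i$ with zeros to form $\beta$ blocks of $r$ coordinates. A *codeword* is a vector with entries $\pm\beta$ on one block and zeros elsewhere. There are $M=\beta2^r$ codewords, and we assume $M\le m'/2$. The design has three steps.

1. Match the rows uniformly at random to $N'$ slots, of which $n$ are reserved for each codeword. A row in a reserved slot takes that codeword as $V_i$.
2. Every other row independently chooses a uniform block and independent signs on it, so that its codeword $V_i$ has mean $u_i$.
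3. Each codeword $v$ now has $L_v\ge n$ rows. A uniformly random subset of $n\lfloor L_v/n\rfloor\ge L_v/2$ of them fills bags, which reveal its label mean $\bar y_v$. The unused rows fill the remaining bags.

Put $Z=\sum_vvL_v\bar y_v$. The codewords sum to zero, so $\mathbb EZ=(1-M/m')\sum_iy_iu_i$. Each coordinate of each $V_i$ has second moment $\beta$.

Decompose the variance of one coordinate of $Z$ over the three steps. Step 3 contributes at most $\beta N'/2$, and step 2 at most $\beta N'$. For step 1 we use the bound $\operatorname{Var}\sum_iA_{i,\omega(i)}\le\sum_{i,i'}A_{ii'}^2/(N'-1)$, valid for any array $A$ and a uniform permutation $\omega$ (Hoeffding, 1951). It gives at most $2\beta N'$.

After rescaling, we have an unbiased estimator of the group's $\sum_iy_iG_i$ whose variance per coordinate is at most

$$14\,\beta\varrho^2N'.\tag{9}$$

**The case $4d\le m<2^{d+1}$.** Use one group, with $\varrho=1$ and $r=\lfloor\log_2(m/2d)\rfloor$. Then $M\le d2^r\le m/2$ and $\beta\le Cd/\log(m/d)$. In this range $m^{2/d}-1\le C(\log m)/d$. So (9) and the bound $C/m$ give (b).

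**The case $m\ge2^{d+1}$.** Use $r=d$, so that $\beta=1$. Let $H:[0,1]\to[-1,1]^d$ be a Hilbert curve. It is continuous and surjective, and it maps dyadic intervals of length $2^{-ld}$ onto cubes of side $2^{1-l}$. Hence $\|H(t)-H(t')\|_\infty\le8|t-t'|^{1/d}$.

Sort the rows by a chosen preimage of $G_i$. Cut them into $g=\lfloor m/2^{d+1}\rfloor$ consecutive groups, each filling between $2^{d+1}$ and $2^{d+2}$ bags. Each group has at most $2N/g$ rows. If its preimages span length $\lambda$, it admits $\varrho\le4\lambda^{1/d}$. These lengths sum to at most one.

Round the groups independently. By (9) and concavity of $\lambda^{2/d}$, the total variance per coordinate is at most $CNg^{-2/d}\le16CNm^{-2/d}$. Dividing by $N^2$ and combining with the bound $C/m$ gives (b). ∎

### A.7 Lower Bounds in Theorem 5

**A pool with few close pairs.** Let the $d$ rankings be independent uniform permutations. For $i\ne i'$, each nonzero rank difference has probability at most $2/N$. Hence $\mathbb Ee^{-|G_{ik}-G_{i'k}|/\varepsilon}\le2\varepsilon$ for every $\varepsilon>0$.

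Take $\varepsilon=(4m)^{-1/d}/(2e)$. Markov's inequality gives $\mathbb P(\|G_i-G_{i'}\|_1\le\varepsilon d)\le1/(4m)$. Fix a pool with at most $Nn/4$ such ordered pairs. Every balanced partition has at least $Nn/2$ ordered within-bag pairs, so at least $Nn/4$ of them satisfy $\|G_i-G_{i'}\|_1>\varepsilon d$.

These pairs have squared Euclidean distance above $\varepsilon^2d$. Therefore $\sum_j\sum_{i\in B_j}\|G_i-\bar G_j\|^2\ge N\varepsilon^2d/8$. Under independent fair labels, the coefficient of bag $j$ in (5) has mean $1/4$ given the earlier counts. It follows that

$$R^*\ge\frac{\varepsilon^2}{32N}\ge\frac{c\,m^{-2/d}}N.\tag{10}$$

This proves $R^*\ge c\Phi$ for $d\le\log m$. For $d\ge\log m$ it gives $R^*\ge c/N$, so in that range it suffices to bound $R^*+1/N$ from below.

**Part (d).** On the same pool, answer $\lfloor n/2\rfloor$ to every bag of a deterministic design. For the resulting partition, some scorer $k$ has $\sum_j\sum_{i,i'\in B_j}|G_{ik}-G_{i'k}|\ge\varepsilon Nn/4$.

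Put the positives on the highest $k$-ranks of each bag, or on the lowest. Both label vectors produce this transcript. In bag $j$ their values of $\sum_iy_iG_{ik}$ differ by the sum of absolute deviations from the median, which is at least $(2n)^{-1}\sum_{i,i'\in B_j}|G_{ik}-G_{i'k}|$. Their values of $T_k$ therefore differ by at least $\varepsilon/8$, which proves (d).

**Part (c).** Let $d\ge4m$. By (10) we may assume $n\ge4$. Choose a power of two $K\in[2m,4m)$ and a $K\times K$ Hadamard matrix $H$ with first column $\mathbf 1$. Form $K$ strata of $\ell=\lfloor N/K\rfloor\ge N/(2K)$ rows.

The first $K-1$ scorers give stratum $a$ the scores $H_{a2},\dots,H_{aK}$ and give the leftover rows zero. We ignore the other scorers. The rank contrasts equal the scores times $\gamma=1-K\ell/(2N)\ge1/2$.

Use the prior of Lemma 6, with label mean $\frac12+\theta_a/4$ on stratum $a$ and $\frac12$ on the leftover rows. Given $\theta$, the vector $(\pi-\frac12,T/\gamma)$ has mean $\ell H^\top\theta/(4N)$ and total variance at most $K/(4N)$. Inverting this map gives an estimator of $\theta$ with risk $O(K^2(R^*+1/N))$. Lemma 6 bounds that risk below by $cK$. Hence $R^*+1/N\ge c/m$. This proves (c), and also $R^*\ge c\Phi$ for $d\ge4m$.

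**The range $\log m<d<4m$.** We bound the information in one count, choose a suitable pool, and apply the van Trees argument.

*Information in one count.* Take independent labels in one bag, with means $\rho_i\in(0,1)$ and sum $b$. Put $\xi_i=y_i-\rho_i$, $\sigma_i^2=\rho_i(1-\rho_i)$ and $\nu=\sum_i\sigma_i^2$. We claim that every $x\in[-1,1]^n$ satisfies

$$\mathbb E\big(\mathbb E[x^\top\xi\mid b]\big)^2\le\frac{(\sum_i\sigma_i^2x_i)^2}\nu+1.\tag{11}$$

Write $x=\tilde x\mathbf 1+x'$ with $\tilde x=\sum_i\sigma_i^2x_i/\nu$. Then $x'^\top\xi$ is uncorrelated with $b$, so the left side of (11) equals $\tilde x^2\nu+\mathbb E(\mathbb E[x'^\top\xi\mid b])^2$.

The variable $\zeta_{ii'}=\sigma_{i'}^2\xi_i-\sigma_i^2\xi_{i'}+(\rho_i-\rho_{i'})\xi_i\xi_{i'}$ has mean zero and vanishes when $y_i=y_{i'}$. It therefore has mean zero given $y_i+y_{i'}$, and hence given $b$. Now

$$\frac1\nu\sum_{i,i'}x'_i\zeta_{ii'}=x'^\top\xi+\frac1\nu\sum_{i<i'}(x_i-x_{i'})(\rho_i-\rho_{i'})\xi_i\xi_{i'} .$$

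The two terms on the right thus have opposite conditional means. The last term has second moment at most

$$\frac1{\nu^2}\sum_{i<i'}(x_i-x_{i'})^2\sigma_i^2\sigma_{i'}^2=\frac1\nu\sum_i\sigma_i^2x_i'^2\le1 .$$

This proves (11).

*The pool.* Draw independent uniform score vectors $S_i\in\{\pm1\}^d$. For disjoint row sets $A_1,\dots,A_m$, let

$$W=\sum_j\frac1{|A_j|}\Big\|\sum_{i\in A_j}S_i\Big\|^2,$$

omitting empty sets. This is a sum of at most $md$ independent squares of $1$-sub-Gaussian variables, so $\mathbb Ee^{W/4}\le2^{md/2}$. There are $(m+1)^N$ such families. By a union bound, we can fix scores for which every family has

$$W\le2md+4N\log(m+1).\tag{12}$$

For these binary scores, $G_i=(S_i-\bar S)/2$, where $\bar S$ is the mean score vector.

*The prior.* Draw $\theta\sim\mathcal N(0,I_d/d)$, and then independent labels with log-odds $S_i^\top\theta$. The gradient $\nabla_\theta\log p(\tau\mid\theta)$ is the sum over bags of $\mathbb E[\sum_{i\in B_j}S_i\xi_i\mid B_j,b_j,\theta]$. Given $\theta$, these terms are martingale differences. So (11) gives

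$$\mathbb E\|\nabla_\theta\log p(\tau\mid\theta)\|^2\le md+\mathbb E\sum_j\frac{\|\sum_{i\in B_j}\sigma_i^2S_i\|^2}{\sum_{i\in B_j}\sigma_i^2}.$$

Write $\sigma_i^2=\int_0^{1/4}\mathbb 1\{\sigma_i^2>u\}\,du$. By Cauchy–Schwarz, the last sum is at most $\int_0^{1/4}W(u)\,du$, where $W(u)$ corresponds to the sets $\{i\in B_j:\sigma_i^2>u\}$. The prior contributes a further $d^2\le4md$. By (12),

$$\mathbb E\|\nabla_\theta\log p(\theta,\tau)\|^2\le C(md+N\log m).$$

Let $g(\theta)=\sum_i\rho_iS_i$. Its divergence is $d\sum_i\sigma_i^2$, which has mean at least $cNd$ because each $S_i^\top\theta$ is standard normal. For any estimator $\widehat g$, integration by parts gives $\mathbb E[(\widehat g-g)^\top\nabla_\theta\log p(\theta,\tau)]=\mathbb E\operatorname{div}g$. Cauchy–Schwarz then yields

$$\mathbb E\|\widehat g-g\|^2\ge\frac{cN^2d^2}{md+N\log m}.$$

Finally, $\sum_iy_iS_i=2NT+N\pi\bar S$ has conditional mean $g$ and total conditional variance at most $Nd/4$. A nearly minimax $\widehat T$ therefore gives an estimator $\widehat g$ with risk $O(N^2d(R^*+1/N))$. Hence

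$$R^*+\frac1N\ge c\min\Big\{\frac1m,\frac d{N\log m}\Big\}\ge c\,\Phi .$$

Together with (10), this completes the proof of Theorem 5. ∎
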